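# Maximum Margin Classifiers Are Agnostic Learners: The Cost of Overfitting in (Kernel) SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the hard-margin SVM loses by fitting every label, compared with the optimally tuned soft-margin SVM. The features are Gaussian and the labels are arbitrary. For every covariance, norm and sample size, we prove that the expected classification error of the maximum margin classifier is at most an absolute constant times the squared hinge risk of the best soft-margin classifier, plus $O(1/n)$. No spectral condition is needed, so in classification error there is no catastrophic regime. For a fixed kernel spectrum the limiting error is $O((\mathrm{OPT}\log(e/\mathrm{OPT}))^{1/3})$, and this order is attained. We also bound the cost in the squared hinge risk itself by the square of the ridgeless overfitting coefficient, up to a factor of four, with the coefficient evaluated at the effective number of support vectors. The quadratic dependence is necessary.

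## 1 Introduction

A predictor that interpolates noisy labels may be nearly optimal, moderately suboptimal or useless. These outcomes are called benign, tempered and catastrophic overfitting (Bartlett et al., 2020; Mallinar et al., 2022). Zhou et al. (2024) separated the harm done by interpolation from the difficulty of the task by comparing the interpolant with the optimally regularized model, for an arbitrary target. Using a closed-form risk estimate for Gaussian features, they bounded this ratio in kernel ridge regression (KRR) by a coefficient $\mathcal E_0(n)$ that depends only on the spectrum. They asked whether such a theory exists for kernel SVM.

Existing guarantees for the hard-margin classifier do not answer this question. Margin bounds, including the sharp one of Hanneke and Kontorovich (2026), involve the squared norm of the interpolant divided by $n$, which can diverge under any fixed amount of noise. Results on benign overfitting require a large effective rank (Muthukumar et al., 2021; Chatterji and Long, 2021). In that regime, Shamir (2022) and Zhou et al. (2022) showed that the squared hinge is the relevant loss. Exact formulas have been proved for single-index labels in proportional asymptotics (Montanari et al., 2019), and rates have been derived for power-law spectra (Cui et al., 2022). Work on general norms largely concerns regression and imposes geometric conditions (Kur and Bizeul, 2026; Barzilai and Shamir, 2026). Closest to our main result, Chinot et al. (2021) proved a cube-root rate under adversarial label flips for the $\ell_1$ norm, isotropic features and sparse targets.

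In this paper, we show that with Gaussian features no condition on the covariance, the norm or the labels is needed. Up to an absolute constant, the error of the maximum margin classifier is bounded by the squared hinge risk of the best predictor in its own norm ball (Theorem 1 and Corollary 1). This ball contains every soft-margin solution. The reason is that norm minimization stops as soon as the ball is rich enough to repair the mistakes of a good predictor, and such a ball is still small enough for uniform convergence.

We then study the ratio of squared hinge risks, the direct analogue of the cost defined by Zhou et al. (2024). Here the three regimes reappear, with two differences. The worst-case cost is quadratic in $\mathcal E_0$, and $\mathcal E_0$ is evaluated at the effective number of support vectors (Theorems 2–4). As a result, SVM can fail to be benign at sample sizes where KRR is benign for every target (Theorem 5). All results concern the actual estimators.

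## 2 Problem Formulation

### 2.1 Bi-criterion Optimization in SVM

An example is a pair $(\phi,y)\in\mathbb R^D\times\{\pm1\}$, and we write $z=y\phi$. Given $n<D$ independent examples, define
$$
\operatorname{err}(u)=\mathbb P(\langle u,z\rangle\le0),\qquad R(u)=\mathbb E(1-\langle u,z\rangle)_+^2,\qquad \hat R(u)=\frac1n\sum_{i=1}^n(1-\langle u,z_i\rangle)_+^2 .
$$
Note that $\operatorname{err}(u)\le R(u)$. For a norm $\|\cdot\|$, the trade-off between $\hat R(u)$ and $\|u\|$ is traced by the soft-margin solutions and ends at the hard-margin solution:
$$
\hat u_\delta\in\arg\min_u\ \hat R(u)+\frac\delta n\|u\|^2\quad(\delta>0),\qquad \hat u_0\in\arg\min\{\|u\|:\hat R(u)=0\}.
$$
Since $\|\hat u_\delta\|\le\|\hat u_0\|$, the benchmark
$$
R_n^\star:=\min_{\|u\|\le\|\hat u_0\|}R(u)
$$
satisfies $R^\star_n\le\inf_{\delta\ge0}R(\hat u_\delta)$.

### 2.2 Gaussian Features

**Assumption 1.** The features satisfy $\phi\sim\mathcal N(0,I_D)$. The conditional law of $y$ given $\phi$ is arbitrary.

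A general covariance is absorbed into the norm by whitening. We write $|u|$ for the Euclidean norm, which is the $L^2$ norm of the predictor. The *kernel case* is
$$
\|u\|^2=\sum_i u_i^2/\lambda_i,\qquad \Sigma=\operatorname{diag}(\lambda_i),\qquad \lambda_1\ge\lambda_2\ge\dots>0,
$$
where $\phi$ stands for the vector of Mercer eigenfunctions. This is the Gaussian design of Zhou et al. (2024).

In the kernel case we also allow $D=\infty$ with $\sum_i\lambda_i<\infty$. Our estimates do not depend on $D$, so this case follows by keeping the first $D$ features and letting $D\to\infty$ at fixed $n$. The Gram matrices converge to a positive definite limit, so $\hat u_\delta$ converges in norm, uniformly in $\delta$. The solution of the strictly feasible program (1) below also converges in norm.

We use the following comparison inequality. The problem on its right side is called the auxiliary problem.

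**Lemma 1** (Gordon, 1985; Thrampoulidis et al., 2015). *Let $\Gamma\in\mathbb R^{n\times d}$, $\gamma\in\mathbb R^d$ and $\mathbf G\in\mathbb R^n$ have independent standard normal entries. Let $\alpha$ and $u$ range over compact sets, let $b\in\mathbb R^d$ be a linear function of $u$, and let $\psi(\alpha,u)$ be continuous. For every $\tau$, and with either variable as the outer one,*
$$
\mathbb P\big(\min\max\ \langle\alpha,\Gamma b\rangle+\psi<\tau\big)\le2\,\mathbb P\big(\min\max\ |\alpha|\langle\gamma,b\rangle+|b|\langle\mathbf G,\alpha\rangle+\psi\le\tau\big).
$$

### 2.3 The Overfitting Coefficient and Support Vectors

Consider the kernel case. For real $m\in(0,D)$, let $\kappa>0$ solve $\sum_iL_i=m$, where $L_i=\lambda_i/(\lambda_i+\kappa)$. The overfitting coefficient of ridgeless regression with $m$ samples is
$$
\mathcal E_0(m)=\frac{m}{m-\sum_iL_i^2}.
$$

To identify the value of $m$ relevant to SVM, let $G$ be an independent standard normal variable and put
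$$
g(u,s)=\big(\mathbb E(1-\langle u,z\rangle-sG)_+^2\big)^{1/2}.
$$
Let $(\bar u,\bar w)$ solve the deterministic convex program
$$
\min_{u,w}\ \|u\|^2+\|w\|^2\quad\text{subject to}\quad g(u,|w|)\le\frac1{\sqrt n}\sum_iw_i. \tag{1}
$$
This is a variational form of the usual mean-field description of SVM (cf. Montanari et al., 2019; Cui et al., 2022), in which $\bar u_i$ and $\bar w_i$ play the roles of the mean and standard deviation of the $i$th coefficient. We use it only to define
$$
p=\mathbb P\big(\langle\bar u,z\rangle+|\bar w|G<1\big),\qquad m=np,\qquad \mathcal E=\mathcal E_0(m).
$$
We call $m$ the *effective number of support vectors*.

## 3 Cost of Overfitting

We begin with classification error and an arbitrary norm. Let $\operatorname{dis}(u,u')$ be the probability that $\langle u,\phi\rangle$ and $\langle u',\phi\rangle$ have different signs. It equals the angle between $u$ and $u'$ divided by $\pi$. Define the local Gaussian width
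$$
W(B)=\mathbb E\max\{\langle b,\phi\rangle:\|b\|\le B,\ |b|\le1\}.
$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every norm, every $u\ne0$ and every $t\ge1$. With probability at least $1-Ce^{-t}$ over $\phi_1,\dots,\phi_n$, simultaneously for all labelings in $\{\pm1\}^n$,*
$$
\operatorname{dis}(\hat u_0,u)\le C\left(\hat R(u)+\frac tn+\frac{W(\|u\|)^2}{n}\,\mathbf 1\{\|u\|>\|\hat u_0\|\}\right).
$$

The proof repairs the labels by a weighted form of the quotient property of Wojtaszczyk (2010). Chinot et al. (2021) used the unweighted $\ell_1$ property for the same purpose. It then applies a tessellation argument in the spirit of Plan and Vershynin (2014). The new point is that both steps can be run at one radius, defined implicitly through the width. That radius never has to be estimated.

*Proof.* Fix $\varepsilon\in[1/n,c]$, where $c$ is a small absolute constant chosen last. We show that with probability $1-Ce^{-n\varepsilon}$, every labeling with
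$$
\hat R(u)\le\varepsilon\qquad\text{and}\qquad\big(\|u\|\le\|\hat u_0\|\ \text{ or }\ W(\|u\|)^2\le n\varepsilon\big) \tag{2}
$$
satisfies $\operatorname{dis}(\hat u_0,u)\le C\varepsilon$. This is trivial for $\varepsilon>c$, so a union bound over $\varepsilon=2^jt/n$ gives the theorem. Each random event below depends only on the features and fails with probability at most $Ce^{-n\varepsilon}$.

*Step 1: rescaling.* Put $v=u/|u|$ and $\xi_i=\langle v,\phi_i\rangle$. For a large constant $C_1$, Chernoff's bound gives more than $4n\varepsilon$ indices with $|\xi_i|\le C_1\varepsilon$. Let $\rho=1/(2C_1\varepsilon)$. If $|u|\le\rho$, each of these indices has loss at least $1/4$, contradicting (2). Hence $|u|>\rho$ and $\|\rho v\|\le\|u\|$.

Let $\mu_i=\rho|\xi_i|$ and $O=\{i:y_i\xi_i<0\}$. Then
$$
\sum_{i\in O}(1+\mu_i)^2\le n\varepsilon,\qquad \sum_{i=1}^ne^{-\mu_i^2/8}\le Cn\varepsilon. \tag{3}
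$$
The first bound follows from (2). The second is Chernoff's bound, since $\mathbb Ee^{-\mu_i^2/8}\le2/\rho$. Define the correction $\zeta_i=y_i(4-y_i\rho\xi_i+\mu_i/2)_+$. By (3),
$$
|\zeta|^2\le\sum_i(4-\mu_i/2)_+^2+16\sum_{i\in O}(1+\mu_i)^2\le C_2^2\,n\varepsilon .
$$

*Step 2: a ball of width $C_3\sqrt{n\varepsilon}$ can repair the labels.* For a large constant $C_3$, choose the deterministic radius $B$ so that
$$
S=\{b\perp v:\|b\|\le B,\ |b|\le1\}\qquad\text{satisfies}\qquad\mathbb E\max_{b\in S}\langle b,\phi\rangle=C_3\sqrt{n\varepsilon}.
$$
This is possible because the width is continuous in $B$, starts at zero, and reaches at least $\sqrt n/2$.

Let the rows of $\Gamma$ be the components of the $\phi_i$ orthogonal to $v$. They are independent of $\xi$. By considering its support function, we see that the convex set $\Gamma S+\prod_i[-\mu_i/2,\mu_i/2]$ contains the centered Euclidean ball of radius
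$$
\min_{|\alpha|=1}\max_{b\in S}\ \langle\alpha,\Gamma b\rangle+\tfrac12\sum_i\mu_i|\alpha_i|. \tag{4}
$$
Conditionally on $\xi$, the auxiliary problem for (4) has value at least
$$
\max_{b\in S}\langle\gamma,b\rangle-\Big(\sum_i(|G_i|-\mu_i/2)_+^2\Big)^{1/2}.
$$
Both terms are 1-Lipschitz functions of a Gaussian vector. The second has mean at most $C\sqrt{n\varepsilon}$, by (3) and $\mathbb E(|G|-x)_+^2\le e^{-x^2/2}$. For large $C_3$, Gaussian concentration and Lemma 1 show that (4) is at least $C_2\sqrt{n\varepsilon}$.

There is therefore $b\in S$ with $|\langle b,\phi_i\rangle-\zeta_i|\le\mu_i/2$ for all $i$. Every margin of $\rho v+b$ is at least 4, so $\|\hat u_0\|\le(\|u\|+B)/4$. Either alternative in (2) now gives
$$
\|u\|\le B,\qquad\|\hat u_0\|\le B/2. \tag{5}
$$

*Step 3: interpolants in this ball are close to $u$.* For a large constant $M\ge2C_1$, the set $I=\{i:M\varepsilon\le|\xi_i|\le2M\varepsilon\}$ has at least $Mn\varepsilon/5$ elements. Put $x_i=\operatorname{sign}(\xi_i)\Gamma_i$. Given $\xi$, these are independent standard Gaussian vectors in $v^\perp$.

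Let $\varphi(x)=\min\{1,(1-8x)_+\}$. For $b\in S$,
$$
\mathbb E\varphi(\langle b,x_i\rangle+|b|/4)\ge\mathbb P(G\le-1/4)>0.4 .
$$
By symmetrization and contraction, the expected supremum over $S$ of the deviation of the average over $I$ from this mean is at most $C(C_3\sqrt{n\varepsilon}+1)/\sqrt{|I|}$. For large $M$, the bounded differences inequality makes the supremum at most $0.1$. Since $0.3|I|>n\varepsilon\ge|O|$,
$$
\text{for every }b\in S\text{ there is }i\in I\setminus O\text{ with }\ \langle b,x_i\rangle\le\tfrac18-\tfrac14|b|. \tag{6}
$$

Write $\hat u_0=av+b$ with $b\perp v$, and let $\Lambda=1+|b|+|a|/\rho$. By (5), $\|b\|\le B(1+|a|/\rho)$, so $b/\Lambda\in S$. Take the index that (6) provides for $b/\Lambda$. Its margin constraint gives
$$
1\le a|\xi_i|+\Lambda/8-|b|/4 .
$$
Since $1/\rho\le|\xi_i|$, we obtain $7+|b|\le(8a+|a|)|\xi_i|$. Thus $a>0$ and $|b|\le18M\varepsilon a$, so $\operatorname{dis}(\hat u_0,u)\le6M\varepsilon$. ∎

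By (5), Step 3 also applies to any classifier that achieves half the maximum margin. Taking expectations in Theorem 1 gives the agnostic guarantee. The remaining proofs are in the appendix.

**Corollary 1.** *There is an absolute constant $C$ such that, for every norm, every label distribution and every $n\ge2$,*
$$
\mathbb E\operatorname{err}(\hat u_0)\le C\Big(\mathbb ER^\star_{n-1}+\frac1n\Big),\qquad \mathbb E\operatorname{err}(\hat u_0)\le C\inf_u\Big(R(u)+\frac{1+W(\|u\|)^2}{n}\Big).
$$

The first bound compares the hard-margin classifier with the best soft-margin classifier trained on one example fewer. Any bound on the error of the latter that is proved through its expected squared hinge risk therefore also holds for the interpolant, up to a constant factor and $O(1/n)$.

**Example 1** (Any kernel spectrum). In the kernel case, $W(B)\le\sqrt k+B(\sum_{i>k}\lambda_i)^{1/2}$, so
$$
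\mathbb E\operatorname{err}(\hat u_0)\le C\inf_{u,\,k\ge1}\Big(R(u)+\frac{k+\|u\|^2\sum_{i>k}\lambda_i}{n}\Big).
$$
Only the norm of the comparator appears. Next, observe that
$$
(1-x)_+\le2\cdot\mathbf 1\{|x|\le1\}+2(-x)_+ . \tag{7}
$$
If $|v|=1$ and $\operatorname{err}(v)=\nu$, this gives $R(\rho v)\le4/\rho+C\rho^2\nu\log(e/\nu)$. Let $\mathrm{OPT}=\inf_u\operatorname{err}(u)$. Optimizing $\rho$, for every fixed infinite spectrum and fixed label distribution we get
$$
\limsup_{n\to\infty}\mathbb E\operatorname{err}(\hat u_0)\le C\big(\mathrm{OPT}\log(e/\mathrm{OPT})\big)^{1/3}. \tag{8}
$$
This includes $\lambda_i=e^{-i}$, for which $\mathcal E_0(n)\to\infty$.

**Example 2** (Maximum $\ell_1$ margin). Let $\|\cdot\|$ be the $\ell_1$ norm. Suppose that an adversary flips $k$ of the labels given by a unit vector $v$ with $\|v\|_1^2\le s$. Apply Theorem 1 to $\rho v$, use (7) and $W(B)^2\le2B^2\log(2D)$, and optimize $\rho$. With probability $1-C/D$,
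$$
\operatorname{dis}(\hat u_0,v)\le C\Big(\frac{s\log D+k\log(en/k)}{n}\Big)^{1/3}.
$$
This recovers the Gaussian rate of Chinot et al. (2021, Corollary 2.3), with explicit logarithms.

### 3.1 Benign Overfitting

From now on we consider the kernel case and measure both classifiers in the same loss.

**Definition 1.** The cost of overfitting in squared hinge risk is
$$
\mathcal C_n=\frac{R(\hat u_0)}{\inf_{\delta\ge0}R(\hat u_\delta)}.
$$
A sequence of problems, in which the spectrum and labels may change with $n$, is *regular* if $\mathcal E=O(1)$ and $p\ge n^{-1/3}\log^2n$ for large $n$.

The condition on $p$ ensures that the empirical squared hinge loss concentrates. Lemma 2 gives $p\ge\inf_uR(u)/\mathcal E^2$. So for bounded $\mathcal E$, the condition holds whenever $\inf_uR(u)\ge n^{-1/4}$, and in particular whenever the Bayes error stays away from zero.

**Theorem 2.** *Along every regular sequence,*
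$$
\mathcal C_n\le(2\mathcal E-1)^2+o_P(1)\qquad\text{and}\qquad R(\hat u_0)\le\big(4\mathcal E^2+o_P(1)\big)R_n^\star .
$$

In particular, if $\mathcal E\to1$, tuning $\delta$ brings no asymptotic gain in this risk. This holds even when the tuned SVM is far from consistent. The labels need not depend on only a few directions, as they do in the multi-index model of Zhou et al. (2022). Lemma 4 removes that restriction.

### 3.2 Tempered Overfitting

The square in Theorem 2 and the squared hinge benchmark in Corollary 1 are both necessary.

**Theorem 3.** *Along every regular sequence, the following hold.*

*(a) If the labels are independent fair coins, then $m\ge n/2$ and $\mathcal C_n\ge\max\{\mathcal E,\mathcal E^2/4\}-o_P(1)$.*

*(b) If $\liminf\mathcal E>1$, then for any labels, $\operatorname{err}(\hat u_0)\ge c\inf_\delta R(\hat u_\delta)$ with probability tending to one. Here $c>0$ depends only on $\liminf\mathcal E$ and $\limsup\mathcal E$.*

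**Example 3** (Power law decay). If $\lambda_i=i^{-\alpha}$ with $\alpha>1$, then $\mathcal E_0(m)\to\alpha$ (Mallinar et al., 2022). The worst limiting cost over regular label sequences lies between $\max\{\alpha,\alpha^2/4\}$ and $(2\alpha-1)^2$. The corresponding prediction for KRR is $\alpha$.

Now let the label be the sign of the first feature, flipped independently with probability $\nu\in(0,1/2)$. Then
$$
R(u)\ge\max\big\{\nu|u|^2,\ \tfrac14\mathbb P(|u||G|\le\tfrac12)\big\}\ge c\nu^{1/3}.
$$
So the limiting error is at least $c_\alpha\nu^{1/3}$, although $\mathrm{OPT}=\nu$.

Suppose instead that the label is flipped when the first feature exceeds $\tau$ in absolute value, where $\mathbb P(|G|>\tau)=\nu$ is small. By Jensen's inequality, the best $u$ is a multiple of the first basis vector. The same calculation, with $\nu\tau^2$ in place of $\nu$, gives a limiting error of at least $c_\alpha(\nu\log(1/\nu))^{1/3}$. Thus (8) is tight, including the logarithm.

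### 3.3 Catastrophic Overfitting

The squared hinge risk, unlike the classification error, can blow up. The transition occurs at the same spectra as in KRR. Let $r_k=\sum_{i>k}\lambda_i/\lambda_{k+1}$ be the effective rank.

**Theorem 4.** *Fix a summable spectrum with infinitely many positive eigenvalues. Call a sequence of label distributions noisy if $\inf_uR(u)\ge n^{-1/4}$.*

*(a) If $k/r_k\to0$, then $\mathcal C_n\to1$ in probability for every noisy sequence.*

*(b) If $\lim k/r_k\in(0,\infty)$, there are constants $1<c_1\le c_2<\infty$ such that $\mathbb P(\mathcal C_n\le c_2)\to1$ for every noisy sequence, and $\mathbb P(\mathcal C_n\ge c_1)\to1$ for fair coin labels.*

*(c) If $k/r_k\to\infty$, then $\mathcal C_n\to\infty$ in probability for fair coin labels.*

Corollary 1 holds with the same constant in all three cases.

## 4 Application: Inner-Product Spectra in the Polynomial Regime

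Consider Gaussian features with the block spectrum of an inner-product kernel on the sphere in $\mathbb R^d$. Block $j$ has $B(d,j)\asymp d^j$ eigenvalues equal to $\mu_j/B(d,j)$, where the $\mu_j>0$ are fixed and summable. Let $n\asymp d^l$, with $l$ not an integer.

Zhou et al. (2024, Section 4) show that $\mathcal E_0(n)\to1$, so the predicted cost for KRR tends to one for every target. For SVM, suppose first that the Bayes error stays away from zero. Then $m\asymp n$, and Theorem 2 gives the same conclusion. With less noise there are fewer support vectors, and $m$ can land on an earlier peak of the multiple descent curve.

**Theorem 5.** *Suppose that $l>3$ is not an integer. Let the label be the sign of a feature in block 1, flipped independently with probability $\nu=(d^{\lfloor l\rfloor}/n)^3$. Then $m\asymp d^{\lfloor l\rfloor}$, and there is $c>0$ such that $\mathbb P(\mathcal C_n\ge1+c)\to1$.*

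In particular, Theorem 2 would be false with $\mathcal E_0(n)$ in place of $\mathcal E_0(m)$.

## 5 Conclusion

With Gaussian features, the maximum margin classifier competes, within an absolute constant, with the best squared hinge risk in its own norm ball. The spectrum governs how much interpolation inflates the surrogate risk, but no spectrum destroys the guarantee on classification error. This answers the question of Zhou et al. (2024) within their Gaussian design.

Our proofs use Gaussianity, and we do not claim that the conclusions hold for the eigenfunctions of an arbitrary kernel. Theorem 1 rests on the fact that one width controls both the ability to repair labels and the deviations of the empirical process. It would be valuable to find other feature maps, or neural networks, with this property.

## A Supplemental Proofs

### A.1 Expected Classification Error

*Proof of Corollary 1.* We have $\operatorname{err}(\hat u_0)\le\operatorname{dis}(\hat u_0,u)+R(u)$. Integrating the tail in Theorem 1 gives the second bound. The comparator $u=0$ is trivial, since $R(0)=\hat R(0)=1$.

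For the first bound, put $\varepsilon_j=2^j/n$ for $j\ge0$. Let $u_j$ have minimal norm subject to $R(u_j)\le\varepsilon_j$, whenever this constraint is feasible. Let $J$ be the least $j$ with $R^\star_n\le\varepsilon_j$. Then $\|u_J\|\le\|\hat u_0\|$. By Theorem 1, there are random variables $T_j$ with $\mathbb P(T_j>t)\le Ce^{-t}$ such that
$$
\operatorname{err}(\hat u_0)\le C\Big(\hat R(u_J)+\varepsilon_J+\frac1n\sum_j(T_j-2^j)_+\Big).
$$
The last sum has bounded expectation.

Define $J_i$ as $J$, with example $i$ deleted. Deleting an example shrinks the norm ball, so $J_i\ge J$. Also, $J_i$ is independent of $z_i$. Hence
$$
\mathbb E(1-\langle u_J,z_i\rangle)_+^2\le\sum_j\varepsilon_j\,\mathbb P(J_i\ge j)\le2\,\mathbb E\varepsilon_{J_i}.
$$
Finally, $\mathbb E\varepsilon_J\le\mathbb E\varepsilon_{J_i}\le2\,\mathbb ER^\star_{n-1}+1/n$. ∎

### A.2 The Population Program

Write $\langle\cdot,\cdot\rangle_{\mathcal H}$ for the inner product of $\|\cdot\|$, and set
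$$
\bar s=|\bar w|,\qquad\bar t=\|\bar w\|,\qquad\bar g=g(\bar u,\bar s),\qquad\theta=1-1/\mathcal E,\qquad A=\sqrt{p\theta},
$$
$$
\bar r=(1-\langle\bar u,z\rangle-\bar sG)_+,\qquad\Omega=\{\langle\bar u,z\rangle\le1/2\}.
$$
Let $\kappa$ and $L=\operatorname{diag}(L_i)$ correspond to $m=np$. From here on, constants may depend on an upper bound for $\mathcal E$.

**Lemma 2.** *We have*
$$
\mathbb E[\bar rz]=p\kappa\Sigma^{-1}\bar u,\qquad p\bar s^2=\theta\bar g^2,\qquad p\kappa\bar t^2=\bar g^2/\mathcal E,\qquad\mathbb E\bar r=p\kappa(\|\bar u\|^2+\bar t^2). \tag{9}
$$
*Moreover, $R(\bar u)\le\bar g^2\le\mathcal E^2p$ and $\bar s\le\mathcal E$. Also $\mathbb P(\Omega)\asymp p\asymp\bar g^2$, $\kappa\bar t^2\asymp1$ and $\|\bar u\|\le C\bar t$.*

*Proof.* Since $D>n$, taking $u=0$ and $w$ a large multiple of the all-ones vector shows that (1) is strictly feasible. The origin is infeasible, so the constraint is active. Also $\bar w\ne0$, because $g>0$.

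Gaussian integration by parts gives $\mathbb E[\bar rG]=-p\bar s$. Thus, for some $\mu>0$, the optimality conditions are
$$
\mathbb E[\bar rz]=\mu\bar g\,\Sigma^{-1}\bar u,\qquad(p/\bar g+\mu/\lambda_i)\bar w_i=n^{-1/2}.
$$
With $\kappa=\mu\bar g/p$, the second condition reads $\bar w_i=\bar gL_i/(p\sqrt n)$. The active constraint gives $\sum_iL_i=np$, so this is the $\kappa$ of Section 2.3. The first three identities follow from $\sum_iL_i^2=m\theta$ and $\kappa L_i^2/\lambda_i=L_i(1-L_i)$. The fourth follows by expanding $\bar g^2=\mathbb E[\bar r(1-\langle\bar u,z\rangle-\bar sG)]$.

Jensen's inequality gives $R(\bar u)\le\bar g^2$. From $\bar g^2/\mathcal E\le\mathbb E\bar r\le\sqrt p\,\bar g$ we get $\bar g\le\mathcal E\sqrt p$ and $\bar s\le\mathcal E$. On $\Omega\cap\{G\le0\}$ we have $\bar r\ge1/2$, so $\mathbb P(\Omega)\le\min\{2p,8\bar g^2\}$. Since $\langle\bar u,\phi\rangle$ is a centered Gaussian,
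$$
p\le\mathbb P(\Omega)+\mathbb P\big(|\langle\bar u,\phi\rangle|\le1+\bar s|G|\big)\le(3+2\bar s)\,\mathbb P(\Omega).
$$
The remaining claims follow from (9) and $\mathbb E\bar r\le\sqrt p\,\bar g$. ∎

For $a\in\mathbb R^D$ and $s\ge0$, write $g=g(a,s)$ and define
$$
q=q(a)=\frac{\langle\bar u,a-\bar u\rangle_{\mathcal H}}{\bar t^2},\qquad\Delta=g-\frac{\bar g}{\mathcal E}(1-q)-As. \tag{10}
$$

**Lemma 3.** *We always have $\Delta\ge0$. If $q\le3/4$, then*
$$
g\ge\frac{\bar g}{4\mathcal E},\qquad\sqrt p\,\Big|\frac sg-\frac{\bar s}{\bar g}\Big|\le C\sqrt{\frac\Delta g},\qquad s\le\frac{Cg}{\sqrt p},\qquad|a|\le\frac{Cg}{p^{3/2}}.
$$

*Proof.* Let $X=1-\langle a,z\rangle-sG$. By (9), $\mathbb E[\bar rX]=\bar g(g-\Delta)$. Cauchy–Schwarz gives $\Delta\ge0$. For $q\le3/4$, the first bound and $\Delta\le g$ follow.

Fix a function $\chi$ supported on $(-\infty,0]$ with $|\chi|\le1/2$, $\mathbb E\chi(G)=0$ and $\mathbb E[G\chi(G)]<0$. Put $\psi=\mathbf 1_\Omega\chi(G)$ and $\Psi=-\mathbb E[G\psi]\asymp p$. Then $|\psi|\le\bar r$, $\mathbb E[\psi X]=s\Psi$ and $\mathbb E[\psi\bar r]=\bar s\Psi$. For $|\eta|\le1$, the variable $\bar r+\eta\psi$ is nonnegative, so
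$$
\bar g(g-\Delta)+\eta s\Psi\le g\sqrt{\mathbb E(\bar r+\eta\psi)^2}\le g\bar g\Big(1+\frac{\eta\bar s\Psi}{\bar g^2}+\frac{\eta^2}2\Big).
$$
Taking $\eta=\pm\sqrt{\Delta/g}$ proves the second bound, which implies the third.

Finally, let $\beta=\bar g/(16\mathcal Eg)\le1$. Since $q(0)\le0$, we have $q(\beta a)\le3/4$. The first bound and (7) give
$$
\frac{\bar g}{4\mathcal E}\le g(\beta a,0)\le\frac2{\sqrt{\beta|a|}}+2\beta g .
$$
Hence $|a|\le(16\mathcal E)^3g/\bar g^3$. ∎

### A.3 Arbitrary Labels

The next lemma shows that any labeling of Gaussian data is close to a multi-index model. It combines an entropy increment argument, of the kind used in regularity lemmas and measure decompositions (cf. Eldan, 2020), with the inequality of Talagrand (1996): the squared Wasserstein-2 distance from a law to the standard Gaussian is at most twice their relative entropy. We write $\phi_E$ for the projection of $\phi$ onto a subspace $E$.

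**Lemma 4.** *Suppose that the conditional entropy of $y$ given $\phi_{E_0}$ is at most $H>0$. Let $\varepsilon>0$ and $\beta\in(0,1/2)$. There is a subspace $E\supseteq E_0$ with $\dim E\le\dim E_0+H/\varepsilon$ and, on an enlarged probability space, a decomposition*
$$
\phi_{E^\perp}=\tilde\phi+h+h'.
$$
*Here $\tilde\phi$ is standard Gaussian on $E^\perp$ and independent of $(\phi_E,y)$, and*
$$
\mathbb Ehh^\top\preceq3\varepsilon I,\qquad\mathbb E|h|^2\le2H,\qquad|h|^2\le2H/\beta,\qquad\mathbb E|h'|^2\le8\beta\log(2/\beta).
$$

*Proof.* Among subspaces $E\supseteq E_0$ whose mutual information satisfies
$$
I(y;\phi_E\mid\phi_{E_0})\ge\varepsilon(\dim E-\dim E_0),
$$
choose one of largest dimension. The dimension bound holds. By maximality, $I(y;\phi_F\mid\phi_E)\le\min\{\varepsilon\dim F,H\}$ for every $F\perp E$.

Fix $Q\succeq0$ on $E^\perp$. Let $\phi^1,\phi^2,\dots$ be the coordinates of $\phi_{E^\perp}$ in an eigenbasis of $Q$, in order of decreasing eigenvalue. Obtain $\tilde\phi^j$ from $\phi^j$ by the monotone map that takes its conditional law given $(y,\phi_E,\phi^{<j})$ to $\mathcal N(0,1)$. Then $\tilde\phi$ is standard Gaussian and independent of $(\phi_E,y)$. Talagrand's inequality gives
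$$
\mathbb E(\phi^j-\tilde\phi^j)^2\le2I(y;\phi^j\mid\phi_E,\phi^{<j}).
$$
Let $M$ be the second moment matrix of $\phi_{E^\perp}-\tilde\phi$. The chain rule and summation by parts yield
$$
\operatorname{tr}M\le2H,\qquad\operatorname{tr}(QM)\le2\varepsilon\operatorname{tr}Q .
$$

Consider all couplings in which $\tilde\phi$ is standard Gaussian, is independent of $(\phi_E,y)$, and has $\operatorname{tr}M\le2H$. Their matrices $M$ form a convex set. If this set missed $\{M\prec3\varepsilon I\}$, separation would give a nonzero $Q\succeq0$ with $\operatorname{tr}(QM)\ge3\varepsilon\operatorname{tr}Q$ throughout it. This contradicts the construction above. So some such coupling has $M\preceq3\varepsilon I$.

In this coupling, the event $\mathcal B=\{|\phi_{E^\perp}-\tilde\phi|^2>2H/\beta\}$ has probability at most $\beta$. For $\sigma=\pm1$, put $\pi_\sigma=\mathbb P(\mathcal B,\,y=\sigma\mid\phi_E)$. Given $\phi_E$, $\mathcal B$ and $y=\sigma$, both $\phi_{E^\perp}$ and $\tilde\phi$ have density at most $1/\pi_\sigma$ with respect to the Gaussian measure. By Talagrand's inequality, they can be coupled with mean squared distance at most $8\log(1/\pi_\sigma)$.

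Resample $\tilde\phi$ on $\mathcal B$ using this coupling. Its law given $(\phi_E,y)$ is unchanged. Let $h$ and $h'$ be the restrictions of $\phi_{E^\perp}-\tilde\phi$ to $\mathcal B^c$ and $\mathcal B$. By Jensen's inequality,
$$
\mathbb E|h'|^2\le8\,\mathbb E\sum_\sigma\pi_\sigma\log(1/\pi_\sigma)\le8\beta\log(2/\beta).\qquad∎
$$

### A.4 Upper Bounds

Fix a regular sequence and let $E_0=\operatorname{span}\{\bar u,\Sigma^{-1}\bar u\}$. Since $\operatorname{err}(\bar u)\le\mathbb P(\Omega)\le2p$, Fano's inequality allows $H=Cp\log n$. Apply Lemma 4 with $\varepsilon=p/\log n$ and $\beta=p/\log^2n$. Then $\dim E=O(\log^2n)$ and $\mathbb E|h'|^2=o(p)$.

Decompose each example independently. We have
$$
\mathbb E\Big\|\sum_i(h_ih_i^\top-\mathbb Ehh^\top)\Big\|_F^2\le n\,\mathbb E|h|^4=O(m\log^4n)=o(m^2).
$$
Therefore, uniformly in $b\in E^\perp$,
$$
\mathbb E\langle b,h+h'\rangle^2=o(p)|b|^2,\qquad\frac1n\sum_i\langle b,h_i+h_i'\rangle^2=o_P(p)|b|^2. \tag{11}
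$$

Let $Z$ have rows $y_i(\phi_i)_E$, and let $\Gamma$ have rows $y_i\tilde\phi_i$. Then $\Gamma$ is standard Gaussian and independent of $Z$. Write any $u$ as $a+b$ with $a\in E$ and $b\perp E$, and set $s=|b|$ and $g=g(a,s)$. The training margins of $u$ are $Za+\Gamma b$, up to the error in (11). Since $\Sigma^{-1}\bar u\in E$, we have $q(u)=q(a)$.

Define
$$
N=\frac{\|u\|^2-\|\bar u\|^2}{\bar t^2},\qquad t=\min_{x\in\mathbb R}\frac{\|u-x\bar u\|}{\bar t},\qquad U=\{u:N\le3/2\}.
$$
Since $\|\bar u\|\le C\bar t$, Pythagoras' theorem gives
$$
N=2q+\|u-\bar u\|^2/\bar t^2\ge2q+t^2+cq^2. \tag{12}
$$
On $U$ we have $q\le3/4$ and $t=O(1)$. Lemma 3 and (11) then give $\sqrt{R(u)}=(1+o(1))g$, uniformly on $U$.

The next bound is a localized optimistic rate of the kind developed by Zhou et al. (2022).

**Lemma 5.** *Uniformly over $u\in U$,*
$$
g\le\sqrt{\hat R(u)}+As+\frac{\bar g}{\mathcal E}\,t+o_P(1)\,g .
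$$

*Proof.* By (11) and Lemma 3, up to $o_P(1)g$ we may replace $\sqrt{\hat R(u)}$ by
$$
n^{-1/2}\max_{\alpha\ge0,\,|\alpha|\le1}\langle\alpha,\mathbf 1-Za-\Gamma b\rangle .
$$
Fix $\eta>0$, add $As+\bar gt/\mathcal E-(1-\eta)g$, and minimize over $U$. By Lemma 1, applied conditionally on $Z$, it suffices to prove uniformly on $U$ that
$$
n^{-1/2}|(\mathbf 1-Za-s\mathbf G)_+|\ge g-o_P(1)g,\qquad n^{-1/2}\langle\gamma,b\rangle\le As+\frac{\bar g}{\mathcal E}t+o_P(1)g . \tag{13}
$$
Here we may take $\gamma$ to be standard Gaussian on all of $\mathbb R^D$.

For the first inequality we use the relative Vapnik–Chervonenkis bound (Anthony and Shawe-Taylor, 1993). For a class of sets of VC dimension $k$, it states that with probability $1-1/n$, the true and empirical probabilities of every set satisfy $\sqrt P\le\sqrt{\hat P}+C\sqrt{k\log n/n}$.

Apply it to the halfspaces $\{X>x\}$, where $X=1-\langle a,z\rangle-sG$. Then use the triangle inequality in $L^2([0,\tau],2x\,dx)$, with $\tau=1+(|a|+s)\sqrt{2\log n}$. Gaussian tails give $\mathbb E(X-\tau)_+^2\le(|a|+s)^2/n$. By Lemma 3, the total error is at most
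$$
\frac{C(1+|a|+s)\log^2n}{\sqrt n}\le\frac{Cg\log^2n}{\sqrt{np^3}}=o(g).
$$

For the second inequality, let $f$ be the projection of $(I-L)^{1/2}\gamma$ onto $(I-L)^{1/2}E$. Then $\mathbb E|f|^2\le\dim E$, and the vector
$$
\gamma'=(I-L)\gamma-(I-L)^{1/2}f
$$
is orthogonal to $E$. Hence $\langle\gamma',b\rangle=\langle\gamma',u-x\bar u\rangle$ for every $x$, and
$$
\langle\gamma,b\rangle\le|\gamma-\gamma'|\,s+|\Sigma^{1/2}\gamma'|\,\bar t\,t .
$$
Using $\Sigma(I-L)=\kappa L$ and Gaussian concentration,
$$
|\gamma-\gamma'|\le\sqrt{m\theta}+O_P(\log n),\qquad|\Sigma^{1/2}\gamma'|\le\sqrt\kappa\big(\sqrt{m/\mathcal E}+O_P(\log n)\big).
$$
Lemmas 2 and 3 now give (13). ∎

**Lemma 6.** *The hard-margin solution satisfies $N(\hat u_0)\le1+o_P(1)$. Also, $\hat R(\bar u)\le(1+o_P(1))\bar g^2$.*

*Proof.* Lemma 3 gives $|\bar u|=O(1/p)$. Truncating $\bar r$ at $C\sqrt{\log n}/p$ shows that
$$
\mathbb E\bar r^4=O(\log n/p)=o(np^2).
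$$
By Jensen's inequality, the same bound holds for $\mathbb E(1-\langle\bar u,z\rangle)_+^4$. Chebyshev's inequality gives the second claim.

Fix $\eta\in(0,1/4)$. Since $\bar r\ge1/2$ with probability at least $\mathbb P(\Omega)/2$, we have $\mathbb E(\bar r-\eta)_+^2\le\bar g^2-\eta\,\mathbb P(\Omega)/4$. By Chebyshev's inequality, with probability tending to one,
$$
|((1-\eta)\mathbf 1-Z\bar u-\bar s\mathbf G)_+|\le(1-c\eta)\sqrt n\,\bar g. \tag{14}
$$

Let $S=\{b\perp E:|b|\le\bar s+1,\ \|b\|\le(1+\eta)\bar t\}$, and consider
$$
\min_{\alpha\ge0,\,|\alpha|=1}\ \max_{b\in S}\ \langle\alpha,Z\bar u+\Gamma b-(1-2\eta)\mathbf 1\rangle. \tag{15}
$$
In the auxiliary problem choose
$$
b=\frac{\bar g}{p\sqrt n}\big(L\gamma-L^{1/2}f\big),
$$
where $f$ is now the projection of $L^{1/2}\gamma$ onto $L^{1/2}E$. Then $b\perp E$ and $|f|=O_P(\log n)$. Lemma 2, the bound $L_i/\lambda_i\le1/\kappa$ and Gaussian concentration give
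$$
|b|=\bar s+O_P\Big(\frac{\log n}{\sqrt m}\Big),\qquad\|b\|=(1+o_P(1))\bar t,\qquad\langle\gamma,b\rangle=(1+o_P(1))\sqrt n\,\bar g .
$$
With probability tending to one, $b\in S$ and $\big||b|-\bar s\big|\max_i|G_i|\le\eta$. By (14), the auxiliary value is then at least $c\eta\sqrt m$. Lemma 1 gives a bound of the same order for (15).

By (11), the value stays positive when $Z\bar u+\Gamma b$ is replaced by the true margins of $\bar u+b$. Rescale $\alpha$ to the simplex and apply the minimax theorem. This yields $b\in S$ for which all these margins are at least $1-2\eta$. Since $\langle\bar u,b\rangle_{\mathcal H}=0$,
$$
\|\hat u_0\|^2\le\frac{\|\bar u\|^2+(1+\eta)^2\bar t^2}{(1-2\eta)^2}.
$$
Thus $N(\hat u_0)\le1+C\eta$, and $\eta$ was arbitrary. ∎

*Proof of Theorem 2.* We work on events of probability tending to one on which the errors above are bounded by deterministic $o(1)$ terms. By (10), Lemma 5 says that on $U$,
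$$
\Delta+\frac{\bar g}{\mathcal E}(1-q-t)\le\sqrt{\hat R(u)}+o(g). \tag{16}
$$

*The interpolant.* Take $u=\hat u_0$, so that $\hat R(u)=0$. By (12) and Lemma 6,
$$
2(1-q-t)\ge(1-t)^2+cq^2-o(1). \tag{17}
$$
Hence $\Delta=o(g)$, and Lemma 3 gives $As/g=\theta+o(1)$. Lemma 5 then gives $g=O(\bar g)$. Returning to (16) and (17), we find $q=o(1)$ and $t=1+o(1)$, so $N=1+o(1)$. Now (10) gives $g=(1+o(1))\bar g$. With Lemma 3, we conclude that
$$
R(\hat u_0)=(1+o(1))\bar g^2,\qquad s=\bar s+o(1),\qquad|a|\le C/p. \tag{18}
$$

*The ball.* For any $u$, Lemma 3 applied to the pair $(u,0)$ gives
$$
\sqrt{R(u)}\ge\frac{\bar g}{\mathcal E}(1-q). \tag{19}
$$
If $\|u\|\le\|\hat u_0\|$, then $q\le1/2+o(1)$ by (12). Together with (18), this proves the second claim.

*The regularization path.* Take $u=\hat u_\delta$. By (18) and (19), it suffices to show, uniformly over $\delta$ with $R(u)\le4\bar g^2$, that
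$$
q\le\frac{\mathcal E-1}{2\mathcal E-1}+o(1). \tag{20}
$$
We may assume $q>0$, so that $\|\bar u\|\le\|u\|\le\|\hat u_0\|$. Choose $\beta\in[0,1]$ so that $u'=\bar u+\beta(\hat u_0-\bar u)$ has the same norm as $u$. Then $N(u)=N(u')=\beta^2+o(1)$. Optimality of $u$, convexity of $\sqrt{\hat R}$ and Lemma 6 give
$$
\sqrt{\hat R(u)}\le\sqrt{\hat R(u')}\le(1-\beta+o(1))\bar g .
$$
By (12) and (16), up to $o(1)$ terms,
$$
2q+t^2\le\beta^2,\qquad1-q-t\le\mathcal E(1-\beta).
$$

All variables are bounded, so by compactness it suffices to treat the exact inequalities with $q>0$. Increasing $t$, we may assume equality in the first. Put
$$
\epsilon=\mathcal E-1,\qquad d=\beta-t,\qquad x=1-(\beta+t)/2\in(0,1).
$$
Then $q=d(1-x)$, and the second inequality becomes $dx\le\epsilon(x-d/2)$. Therefore
$$
q\le\frac{\epsilon\,x(1-x)}{x+\epsilon/2}\le\frac{\epsilon}{1+2\epsilon}.
$$
The last step uses $x(1-x)\le x$ and $2\epsilon\,x(1-x)\le\epsilon/2$. This proves (20). ∎

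### A.5 Lower Bounds

*Proof of Theorem 3.* (a) Here $z$ is standard Gaussian, so $\bar u=0$ and $p\ge1/2$. Jensen's inequality gives $R\ge1$, and $\hat u_\delta\to0$ as $\delta\to\infty$. Thus $\inf_\delta R(\hat u_\delta)=1$, and $\mathcal C_n=\bar g^2+o_P(1)$ by (18).

By (9), $\bar g^2=\mathcal E\,\mathbb E\bar r$. Jensen's inequality gives $\mathbb E\bar r\ge1$. Restricting to $G\le0$ gives
$$
\mathbb E\bar r\ge\frac12+\frac{\bar s}{\sqrt{2\pi}}\ge\frac12\Big(1+\frac{\bar s}{\sqrt2}\Big)\ge\frac{\bar g}2 .
$$
Hence $\bar g^2\ge\mathcal E$ and $\bar g\ge\mathcal E/2$.

(b) Now $\bar s^2=\theta\bar g^2/p\ge c$. Write $\hat u_0=a+b$, and decompose a test point as in Lemma 4. By (11) and (18),
$$
\operatorname{err}(\hat u_0)\ge\mathbb P(|\langle a,\phi\rangle|\le1)\,\mathbb P(sG\le-2)-\mathbb P(|\langle b,h+h'\rangle|\ge1)\ge cp-o(p).
$$
Finally, $p\asymp R(\hat u_0)\ge\inf_\delta R(\hat u_\delta)$. ∎

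### A.6 Taxonomy of Overfitting

*Proof of Theorem 4.* Theorem 6 of Zhou et al. (2024) and its proof give the following deterministic facts along integer $m$. In case (a), $\mathcal E_0(m)\to1$. In case (b), $1<\liminf\mathcal E_0(m)\le\limsup\mathcal E_0(m)<\infty$.

These extend to real $m$. Indeed, $d\log m/d\log\kappa=-1/\mathcal E_0$ and $|d\log\mathcal E_0/d\log\kappa|\le2$, so $1/\mathcal E_0$ is 2-Lipschitz in $\log m$. Also $\mathcal E_0(m)\to1$ as $m\to0$, so $\mathcal E_0$ is bounded on $(0,\infty)$. By Lemma 2, every noisy sequence is regular and has $m\to\infty$. Theorems 2 and 3(a) give (a) and (b).

For (c), the matrix $\Gamma$ with rows $z_i$ is standard Gaussian, and $\mathcal C_n=R(\hat u_0)\ge|\hat u_0|^2/2$. Fix $M\ge1$ and set
$$
\eta=\frac1{4M},\qquad s=\frac2\eta,\qquad k=\big\lceil(2^{-1/2}+\eta)^2n\big\rceil .
$$
Below, $\alpha$ ranges over nonnegative unit vectors, and $\mathbf G_-=(-\mathbf G)_+$.

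First let $u$ range over the Euclidean ball of radius $s$ in the first $k$ coordinates. The auxiliary value of $\min_\alpha\max_u\langle\alpha,\Gamma u-\mathbf 1\rangle$ is at least
$$
s|\gamma_{\le k}|-s|\mathbf G_-|-\sqrt n=(1+o_P(1))\sqrt n .
$$
By Lemma 1 and the minimax theorem, this ball contains an interpolant with probability tending to one. In that case $\|\hat u_0\|\le s/\sqrt{\lambda_k}$.

Next let $u$ range over $\{|u|\le M,\ \|u\|\le s/\sqrt{\lambda_k}\}$. On this set,
$$
\langle\gamma,u\rangle\le|\gamma_{\le k}||u|+O_P(\sqrt{r_k})=\sqrt n\,(2^{-1/2}+\eta)|u|+o_P(\sqrt n).
$$
In the auxiliary problem for $\min_u\max_\alpha\langle\alpha,\mathbf 1-\Gamma u\rangle$, take $\alpha=\mathbf G_-/|\mathbf G_-|$. Then
$$
\langle\alpha,\mathbf 1-|u|\mathbf G\rangle-\langle\gamma,u\rangle\ge\sqrt n\big(\pi^{-1/2}-\eta M-o_P(1)\big),
$$
which is positive with probability tending to one. By Lemma 1, this set contains no interpolant with probability tending to one. Hence $\mathbb P(|\hat u_0|\le M)\to0$. ∎

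### A.7 The Polynomial Regime

*Proof of Theorem 5.* Put $j=\lfloor l\rfloor$. For any $m\le n$, block $j+1$ has $L_i\le n/B(d,j+1)\le1/2$. Hence
$$
\frac{\mu_{j+1}}{4\kappa}\le\sum_iL_i(1-L_i)\le m\le\frac{\operatorname{tr}\Sigma}\kappa .
$$
So $\mathcal E=O(1)$ and $\kappa\asymp1/m$, whatever the labels.

Let $v$ be the unit vector of the labeling feature. By Jensen's inequality, $R$ is minimized at a multiple $u^*$ of $v$. Example 3 and (7) give $R(u^*)\asymp\nu^{1/3}$ and $|u^*|=O(\nu^{-1/3})$. Therefore
$$
\frac{\|u^*\|^2}n=O\Big(\nu^{1/3}\frac d{n\nu}\Big),\qquad\frac{n\nu}d\asymp d^{\,3j-2l-1},
$$
and the last exponent is positive because $j\ge3$.

By (9), $\bar u$ minimizes $g(u,\bar s)^2+p\kappa\|u\|^2$, and $p\kappa=O(1/n)$. Comparing with $u=\nu^{-1/3}v$ gives $\bar g^2=O(\nu^{1/3})$. Since also $\bar g^2\ge R(u^*)$, we get $p\asymp\nu^{1/3}$ and $m\asymp d^j$. The sequence is regular because $np^3\asymp n\nu\gg d$.

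On block $j$ we now have $L_i\asymp1$, so $\theta\ge c$ and $\bar s\ge c$. Hence
$$
\bar g^2=R(\bar u)+\int_0^{\bar s}2s\,\mathbb P(\langle\bar u,z\rangle+sG<1)\,ds\ge R(u^*)+\tfrac12\bar s^2\,\mathbb P(\Omega)\ge(1+c)R(u^*).
$$

By (18), it remains to find $\delta$ with $R(\hat u_\delta)=(1+o_P(1))R(u^*)$. We use the leave-one-out argument of Zhang (2003). Train on $n+1$ examples. Let $\ell_i=(1-\langle\hat u_\delta,z_i\rangle)_+$ be the training residuals, and put $K_i=|\Sigma^{1/2}\phi_i|^2$. By strong convexity, deleting example $i$ moves the solution by at most $\ell_i\sqrt{K_i}/\delta$ in $\|\cdot\|$. The leave-one-out residual is thus at most $(1+K_i/\delta)\ell_i$. For the solution trained on $n$ examples, this gives
$$
\mathbb ER(\hat u_\delta)\le\mathbb E\Big[\Big(1+\frac{\max_iK_i}\delta\Big)^2\Big(\hat R_{n+1}(u^*)+\frac{\delta\|u^*\|^2}{n+1}\Big)\Big],
$$
where $\hat R_{n+1}$ is the empirical risk on all $n+1$ examples.

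Take $\delta=\log^2n$. We have $\max_iK_i\le C\log n$ outside an event of probability $n^{-10}$, whose contribution is negligible by Cauchy–Schwarz. The right side is therefore $(1+o(1))R(u^*)$. Since $R(\hat u_\delta)\ge R(u^*)$ always holds, Markov's inequality completes the proof. ∎
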